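# Censored lifetime learning: A short proof of convergence of the myopic age-replacement policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drent, Kapodistria and Boxma (2020) study age replacement with survival function $e^{-\theta_0\ell(x)}$ and a gamma prior on the unknown $\theta_0$. Their main result is that the myopic Bayesian threshold converges almost surely to the full-information threshold when the latter is unique and finite. We give a short elementary proof under the hypothesis on which theirs rests: the data come from a policy whose thresholds stay above some $\epsilon$ with $\ell(\epsilon)>0$. Learning follows from one integral and a geometric series, and convergence of the thresholds from taking limits in one inequality. The same integral settles the case in which the myopic policy collects its own data. Almost sure convergence to a unique full-information threshold then holds if and only if $\ell'(0)=0$ or that threshold is zero.

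*Keywords:* age-replacement, Bayesian learning, censoring, asymptotic optimality, incomplete learning

## 1. Introduction

Under the age-replacement policy of Barlow and Hunter (1960), a component is replaced when it fails or reaches a threshold age, whichever comes first. If the lifetime distribution is unknown, the threshold also determines what can be learned, because every preventive replacement censors a lifetime. This raises the question of whether a decision maker who ignores the value of information still finds the right threshold in the long run.

Fox (1967) and Dayanik and Gürler (2002) treat Bayesian versions of this problem for Weibull lifetimes, and Menyhértová (1980) studies maximum likelihood estimation under adaptive replacement. Censoring plays the same role in the newsvendor problem. There, Besbes et al. (2022) prove that the myopic policy almost surely learns the optimal decision, and Chen et al. (2025) derive confidence bounds for adaptively censored Weibull demand. Myopic Bayesian policies can also stop learning, as Harrison et al. (2012) show in dynamic pricing.

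Drent et al. (2020), henceforth DKB, work with the newsboy distributions of Braden and Freimer (1991). All our references to DKB concern the preprint version. Their Theorem 2 states that the parameter is learned under any policy with thresholds bounded away from zero. Their main result, Theorem 3, deduces that the myopic threshold converges to the full-information threshold if the latter is unique and finite. The proof of the first theorem uses the strong law of large numbers and is carried out for a constant threshold only. The proof of the second passes through weak convergence of the posterior, Scheffé's theorem, uniform convergence of the costs, epi-convergence, and a theorem of Rockafellar and Wets (2009) on level-bounded sequences.

Our contribution is a proof of both theorems, for adaptively chosen thresholds, that dispenses with this chain of results. We exhibit an exponential function of the posterior parameters whose expectation decays geometrically, and then pass to the limit in the inequality that defines the myopic threshold. Both techniques are classical. The first is the exponential-moment method (see Howard et al. 2020), close in spirit to the likelihood-ratio proof of consistency of Wald (1949). The second is the subsequence argument behind the maximum theorem of Berge (1963).

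DKB do not check that the myopic policy's own thresholds are bounded away from zero. We therefore also treat the case in which it generates the data, with no lower bound imposed. Their Theorem 3 then remains true if the hazard rate at age zero vanishes or the full-information threshold is zero. In every other case it is false.

We describe the model in §2 and the Bayesian updates in §3. The short proof occupies §4.1 and §4.2. We remove the lower bound in §4.3, give an example in §4.4, and conclude in §5.

## 2. Problem formulation

The lifetimes $X_1,X_2,\ldots$ are independent, with survival function and density

$$S^*(x)=e^{-\theta_0\ell(x)},\qquad f(x)=\theta_0\ell'(x)e^{-\theta_0\ell(x)}.$$

The parameter $\theta_0>0$ is unknown. The known function $\ell:[0,\infty)\to[0,\infty)$ is continuous, differentiable, nondecreasing and unbounded, with $\ell(0)=0$. We allow the right derivative $\ell'(0)$ to be infinite, so that $\ell(x)=x^\beta$ is included for every $\beta>0$. All probabilities and expectations are taken under the true value $\theta_0$.

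Component $n$ receives a threshold $\tau_n\in[0,\infty]$, and the decision maker observes $X_n\wedge\tau_n$. The value $\infty$ means running to failure, and we set $\ell(\infty)=\infty$. Let $\mathcal F_n$ be generated by the first $n$ thresholds and observations. A *policy* is a sequence of thresholds in which $\tau_n$ is $\mathcal F_{n-1}$-measurable. Thus $X_n$ is independent of $\mathcal F_{n-1}$.

A preventive replacement costs $c_p>0$, a corrective one costs $c_c>c_p$, and the discount rate is $\alpha>0$. For a continuous survival function $S$ with $S(0)=1$, the direct expected discounted cost of threshold $\tau$ is

$$
\begin{aligned}
C(\tau\mid S)&:=-c_c\int_0^\tau e^{-\alpha x}\,\mathrm dS(x)+c_pe^{-\alpha\tau}S(\tau)\\
&=c_c-(c_c-c_p)e^{-\alpha\tau}S(\tau)-\alpha c_c\int_0^\tau e^{-\alpha x}S(x)\,\mathrm dx .
\end{aligned}\tag{1}
$$

The second line is an integration by parts, which DKB use in their finite-horizon analysis. It shows that $C(\cdot\mid S)$ is continuous on the compact space $[0,\infty]$ and so attains its minimum.

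Following DKB, we call a minimizer $\tau^*$ of $C(\cdot\mid S^*)$ the *Oracle*. Uniqueness of the Oracle always refers to $[0,\infty]$. We will not need it to be finite.

## 3. Censored lifetime learning

The prior density of the parameter is proportional to $\theta^{m_0-1}e^{-k_0\theta}$, with arbitrary $m_0,k_0>0$. As a function of $\theta$, a failure at age $x$ has likelihood proportional to $\theta e^{-\theta\ell(x)}$, and survival to age $\tau$ has likelihood $e^{-\theta\ell(\tau)}$. The posterior is therefore again a gamma distribution (Braden and Freimer 1991), with parameters

$$m_n=m_{n-1}+\mathbb 1_{\{X_n<\tau_n\}},\qquad k_n=k_{n-1}+\ell(X_n\wedge\tau_n).\tag{2}$$

Its mean is $m_n/k_n$ and its variance is $m_n/k_n^2$. Averaging $e^{-\theta\ell(x)}$ over the posterior gives the predictive survival function

$$S_n(x)=\left(1+\frac{\ell(x)}{k_n}\right)^{-m_n}.\tag{3}$$

The *myopic Bayesian threshold* $\tau_n^{mb}$ is any minimizer of $C(\cdot\mid S_n)$ on $[0,\infty]$.

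## 4. An asymptotically optimal policy

We first prove that the parameter is learned, and then that the decisions converge. Theorems 1 and 2 below correspond to Theorems 2 and 3 of DKB.

### 4.1. Convergence of learning

To compare $m_n/k_n$ with a trial value $\theta$, we follow the difference $m_n-\theta k_n$.

**Theorem 1.** *Consider any policy with $\tau_n\ge\epsilon$ for all $n$, where $\epsilon$ is a constant with $\ell(\epsilon)>0$. Then, almost surely,*

$$k_n\to\infty\quad\text{and}\quad m_n/k_n\to\theta_0.\tag{4}$$

*In particular, the posterior mean tends to $\theta_0$ and the posterior variance to $0$.*

*Proof.* Fix a positive $\theta\ne\theta_0$ and put

$$u=\theta_0/\theta,\qquad q=ue^{1-u},\qquad Z_n=e^{(1-u)(m_n-\theta k_n)}.$$

Since $u\neq1$, we have $q<1$. By (2), a failure at age $x$ multiplies $Z_{n-1}$ by $e^{1-u}e^{-(\theta-\theta_0)\ell(x)}$, and a preventive replacement multiplies it by $e^{-(\theta-\theta_0)\ell(\tau_n)}$. Hence

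$$
\begin{aligned}
\mathbb E\left[\frac{Z_n}{Z_{n-1}}\,\Big|\,\mathcal F_{n-1}\right]
&=e^{1-u}\int_0^{\tau_n}\theta_0\ell'(x)e^{-\theta\ell(x)}\,\mathrm dx+e^{-\theta\ell(\tau_n)}\\
&=q+(1-q)e^{-\theta\ell(\tau_n)}.
\end{aligned}\tag{5}
$$

This is at most $\rho:=q+(1-q)e^{-\theta\ell(\epsilon)}<1$. Thus $\mathbb E\sum_nZ_n\le Z_0\sum_n\rho^n<\infty$, and so $Z_n\to0$ almost surely. In other words,

$$m_n-\theta k_n\to\begin{cases}-\infty&\text{if }\theta>\theta_0,\\+\infty&\text{if }\theta<\theta_0.\end{cases}$$

Almost surely this holds for all positive rational $\theta\neq\theta_0$ at once. The first line forces $k_n\to\infty$, because $m_n>0$. The two lines together give $m_n/k_n\to\theta_0$. □

The condition $\ell(\epsilon)>0$ is implicit in DKB, whose proof divides by $\mathbb E[\ell(X\wedge\epsilon)]$. It cannot be dropped: if $\ell(\epsilon)=0$, the constant threshold $\epsilon$ never changes the prior.

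The choice of $Z_n$ has a simple interpretation. The quotient $Z_n/Z_0$ is the likelihood ratio of $\theta$ against $\theta_0$, multiplied by $q$ for each failure. This extra factor turns a martingale into a sequence with geometrically decaying mean.

### 4.2. Convergence of myopic policy

The second line of (1) contains no density, so convergence of the survival functions is all we need.

**Lemma 1.** *On any sample path on which $S_n$ converges to a survival function $S$, uniformly on bounded intervals, every limit point of $(\tau_n^{mb})$ in $[0,\infty]$ minimizes $C(\cdot\mid S)$.*

*Proof.* Let $\tau_n^{mb}\to t$ along a subsequence. For every $\tau\in[0,\infty]$, along that subsequence,

$$C(t\mid S)=\lim C(\tau_n^{mb}\mid S_n)\le\lim C(\tau\mid S_n)=C(\tau\mid S).$$

Both limits are read off from (1). The integral converges by dominated convergence, with bound $e^{-\alpha x}$. The middle term converges by hypothesis if the limiting threshold is finite, and vanishes with the discount factor otherwise. □

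The main result follows at once.

**Theorem 2.** *Suppose that the Oracle $\tau^*$ is unique. Under any policy as in Theorem 1, $\tau_n^{mb}\to\tau^*$ almost surely.*

*Proof.* Fix a sample path satisfying (4). As $k\to\infty$, we have $k\log(1+y/k)\to y$ uniformly for bounded $y\geq0$. Therefore

$$S_n(x)=\exp\left\{-\frac{m_n}{k_n}\cdot k_n\log\left(1+\frac{\ell(x)}{k_n}\right)\right\}\to S^*(x)$$

uniformly on bounded intervals. By Lemma 1, $\tau^*$ is the only limit point of $(\tau_n^{mb})$ in the compact space $[0,\infty]$. □

This completes the proof of the two asymptotic theorems of DKB. The policy entered the last argument only through (4).

### 4.3. Convergence without a lower bound

We now let the myopic policy generate the data, so that $\tau_{n+1}=\tau_n^{mb}$ for all $n\ge0$. Ties may be broken by any non-anticipatory rule. Differentiating (1) gives

$$C'(\tau\mid S)=-e^{-\alpha\tau}\big[(c_c-c_p)S'(\tau)+\alpha c_pS(\tau)\big].\tag{6}$$

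The derivative is negative wherever the hazard rate is zero, so such an age is never an optimal threshold. This observation replaces the lower bound.

**Theorem 3.** *Suppose that the Oracle $\tau^*$ is unique and that the myopic policy generates the data. If $\ell'(0)=0$ or $\tau^*=0$, then $\tau_n\to\tau^*$ almost surely. If $\ell'(0)=0$, then (4) also holds almost surely.*

*Proof.* Identity (5) holds for every policy and shows that $(Z_n)$ is a nonnegative supermartingale. Such a process converges almost surely to a finite limit (Williams 1991, Chapter 11). Fix a sample path on which $(Z_n)$ is bounded for each positive rational $\theta\ne\theta_0$.

Suppose that $k_n\to\infty$. Dividing $\log Z_n$ by $k_n$ gives $\limsup_n(\theta-\theta_0)(m_n/k_n-\theta)\le0$ for each such $\theta$. Hence (4) holds, and $\tau_n\to\tau^*$ by the proof of Theorem 2.

Suppose instead that $(k_n)$ is bounded. Taking $\theta>\theta_0$ shows that $(m_n)$ is bounded too. Thus $(m_n,k_n)$ has a finite limit $(m,k)$, only finitely many failures occur, and

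$$\ell(\tau_n)=k_n-k_{n-1}\quad\text{for all large }n.\tag{7}$$

Every limit point $t$ of $(\tau_n)$ is therefore finite and satisfies $\ell(t)=0$. By Lemma 1, it minimizes $C(\cdot\mid S)$ for $S=(1+\ell/k)^{-m}$, so (6) rules out $\ell'(t)=0$. But $\ell$ vanishes on $[0,t]$, so we must have $t=0$ and $\ell'(0)>0$.

The bounded case thus cannot occur if $\ell'(0)=0$. Whenever it does occur, $\tau_n\to0$, which is the required limit if $\tau^*=0$. □

The next result shows that the condition in Theorem 3 is necessary.

**Proposition 1.** *Suppose that $\ell'(0)>0$ and that the myopic policy generates the data. For every gamma prior, with positive probability $\tau_n=0$ for all large $n$. In particular, $\tau_n$ does not converge almost surely to an Oracle $\tau^*>0$.*

*Proof.* Put $K=k_0+1$ and $v(x)=1-e^{-\alpha x}$. The ratio $\log(1+\ell(x)/K)/v(x)$ is positive and continuous on $(0,\infty)$, with positive, possibly infinite, limits at both ends. It is therefore bounded below by some $a>0$. If $k_n\le K$, then (3) gives $S_n\le e^{-am_nv}$. Inserting this bound in (1), and using $e^{-\alpha\tau}\le1$ in the middle term, we obtain

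$$C(\tau\mid S_n)\ge c_p+\left(c_c-c_p-\frac{c_c}{am_n}\right)\left(1-e^{-am_nv(\tau)}\right),$$

whereas $C(0\mid S_n)=c_p$. Choose an integer $r\ge1$ with $a(m_0+r)>c_c/(c_c-c_p)$. If $m_n=m_0+r$ and $k_n\le K$, then zero is the only myopic threshold. A zero threshold leaves $(m_n,k_n)$ unchanged, so all later thresholds are zero too.

Choose $\delta>0$ with $\ell(\delta)\le1/r$, and suppose that almost surely infinitely many thresholds are positive. For each of the first $r$ components with a positive threshold, the event $\{X_n<\tau_n\wedge\delta\}$ has positive conditional probability given the past. So with positive probability all $r$ events occur. They lead to $m_n=m_0+r$ and $k_n\le K$, after which no threshold is positive. This is a contradiction. □

Intuitively, a run of very early failures convinces the decision maker that immediate replacement is best, and immediate replacement produces no evidence to the contrary.

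**Remark 1.** If $\ell'(0)>0$ and the Oracle is unique, the policy $\tau_n=\max\{\tau_{n-1}^{mb},1/n\}$ restores almost sure convergence. Indeed, the derivation of (7) from boundedness of $(k_n)$ is valid for every policy, and it now contradicts $\sum_n\ell(1/n)=\infty$. Hence $k_n\to\infty$, which as before gives (4) and $\tau_n^{mb}\to\tau^*$, so that $\tau_n\to\tau^*$.

### 4.4. Illustrative example

Take $c_p=4$, $c_c=5$, $\alpha=1/2$ and $\theta_0=1$. By (6), the cost decreases where the hazard rate $-S'/S$ is below $2$ and increases where it is above $2$.

For Weibull lifetimes with $\ell(x)=x^\beta$ and $\beta>1$, the unique Oracle is $(2/\beta)^{1/(\beta-1)}$. Since $\ell'(0)=0$, the myopic policy converges to it almost surely from every gamma prior.

For $\ell(x)=e^x-1$, the true hazard rate $e^x$ is again strictly increasing, and the unique Oracle is $\log2$. With $m_0=3$ and $k_0=1$, however, (3) gives $S_0(x)=e^{-3x}$, whose hazard rate is $3$. The myopic policy chooses $\tau_1=0$, learns nothing, and repeats this choice forever.

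## 5. Conclusions

For thresholds bounded below by some $\epsilon$ with $\ell(\epsilon)>0$, the asymptotic theorems of DKB reduce to two formulas. Identity (5) gives learning, and the cost formula (1) transfers it to the decisions whenever the Oracle is unique. The same formulas show that the myopic policy, run on its own data, converges almost surely to a unique Oracle exactly when $\ell'(0)=0$ or $\tau^*=0$.

Identity (5) relies on $\ell$ being known. A natural next question is whether an equally short argument exists when a shape parameter must be learned as well.
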